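# Latent Dirichlet Allocation with Sparse Priors: Identifiability and Optimal Finite-Sample Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Dirichlet Allocation (LDA) is commonly run with Dirichlet parameters below one, on corpora that were not drawn from its prior. We determine when it finds the true topics in this setting. We first give a combinatorial condition on the zeros of the topics and mixing weights that is necessary and sufficient for identifiability when the nonzero values follow unknown densities. Anchor words, pure documents and sufficient scattering each imply it. We then show that the LDA posterior implicitly minimizes a logarithmic sparsity penalty. Under a quantitative form of the condition and regularity assumptions, the posterior of the topics and weights contracts at the rate $\sqrt{1/n+V/(nd)}$, for $d$ documents of length $n$ over $V$ words. This rate is minimax optimal, with no logarithmic factor. The conclusion can fail once either Dirichlet parameter reaches one.

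**Keywords:** Topic models, Identifiability, Sparsity, Prior misspecification, Posterior contraction, Finite-sample analysis.

## 1 Introduction

A topic model describes $d$ documents over a vocabulary of size $V$ by a factorization
$$U_{V\times d}=C_{V\times k}W_{k\times d}$$
into column-stochastic matrices. The columns of $C$ are the topics and those of $W$ are the mixing weights. Document $i$ consists of $n$ independent words drawn from column $i$ of $U$. LDA (Blei et al., 2003; Griffiths and Steyvers, 2004) places independent symmetric priors $\mathrm{Dir}_k(\alpha)$ on the weights and $\mathrm{Dir}_V(\beta)$ on the topics.

Since the likelihood depends only on $CW$, the prior must choose among equivalent factorizations. Chen et al. (2023) observed that this choice can be useful. Integrating out the weights with $\alpha=1$ penalizes the volume of the topic simplex, and minimum volume identifies the topics when the weights are sufficiently scattered (SS). They asked for a necessary and sufficient identifiability condition and for optimal rates. In applications, moreover, $\alpha$ and $\beta$ are often well below one and $V$ is comparable to $d$. We therefore study two questions.

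1. *Identifiability.* Which patterns of zeros in $C$ and $W$ determine the topics?
2. *Finite-sample error.* Does LDA with $\alpha,\beta<1$ recover the topics on those patterns when its priors are misspecified, and at what rate?

### 1.1 Related Work

#### 1.1.1 The Bayesian Approach

Rates for topic recovery were obtained by Nguyen (2015), Tang et al. (2014), Wang (2019), Do et al. (2025) and Nguyen and Ho (2026). In these works the vocabulary is fixed and the law of the weights is known or correctly modeled. Yang et al. (2020) allow fixed sparse parameters and bound the divergence between fitted and true word distributions, which does not locate the topics. Ke et al. (2024) show that LDA is only set-identified and study its sensitivity to the prior. Nakajima et al. (2014) find thresholds in the Dirichlet parameters for the sparsity of variational solutions.

#### 1.1.2 Separability and Volume

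With anchor words (Arora et al., 2012), the optimal $\ell_1$ error for the topics is $\sqrt{V/(nd)}$ up to logarithmic factors (Bing et al., 2020; Ke and Wang, 2024). Volume criteria replace anchor words by the SS condition on one factor (Fu et al., 2015; Huang et al., 2016; Chen et al., 2023). Barbarino et al. (2025) prove robustness of minimum-volume factorization, and Qi et al. (2026) study maximum volume.

#### 1.1.3 Identification by Sparsity

Huang et al. (2014) show that a unique nonnegative factorization has no nested supports in either factor. Cohen and Gillis (2019) and Lachapelle et al. (2023) identify a linear representation from the sparsity of one factor. The support condition of Lachapelle et al. is the one-sided case of ours, and we use their device of permuting a change of basis so that its diagonal is nonzero. These results do not concern the LDA posterior.

### 1.2 Summary of Our Contribution

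First, we characterize the identifiable zero patterns (Theorem 2). The condition lets documents and words share the task of telling topics apart. It can hold when neither factor is SS and both volume criteria fail.

Second, we show that the LDA posterior satisfies an oracle inequality with a sparsity penalty (Theorem 3).

Third, we prove our main result: for all $\alpha,\beta<1$, the posterior recovers the topics and weights at the optimal joint rate (Theorem 4 and Proposition 5). In particular, when $d\asymp V$, *LDA succeeds on every zero pattern on which any estimator can succeed*, without being told the pattern (Corollary 4.1). The restriction $\alpha,\beta<1$ cannot be relaxed (Proposition 6).

The proofs compare prior masses, following Ghosal et al. (2000). Rousseau and Mengersen (2011) used such a comparison to locate a posterior inside a non-identified set. Our test comes from the concentration of an estimator, as in Giné and Nickl (2011).

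### 1.3 Notation and Organization

The number of topics $k\ge2$ is fixed and known. Put
$$D=d+V,\qquad \epsilon=\sqrt{\frac{D}{nd}}=\sqrt{\frac1n+\frac V{nd}},\qquad [x]=\max(|x|,\epsilon).$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the sum of absolute entries, and $|\cdot|$ for the entrywise absolute value.

Let $w_i$ be column $i$ of $W$, and let $q_v\in\mathbb R^k$ be $V$ times row $v$ of $C$. Thus $U_{vi}=q_v^Tw_i/V$. We identify $(C,W)$ with the vector $\theta$ of the $kD$ coordinates of the $q_v$ and $w_i$. A superscript $0$ marks the truth. The loss is
$$\ell(\theta,\theta')=\|C-C'\|_1+d^{-1}\|W-W'\|_1 .$$
Its minimum over relabelings of the topics is $\mathcal D(\theta,\theta')$. We define $\mathcal D(C,C')$ in the same way from the first term.

Section 2 treats identifiability, Section 3 the implicit penalty, and Section 4 the error bounds. All proofs are in the supplementary material.

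## 2 Identifiability of Topic Models

### 2.1 The Distinguishing Zeros Condition

**Definition 1 (DZ condition).** A *witness* for an ordered pair of topics $(j,l)$, $j\ne l$, is either

- a document with $w_{ij}>0$ and $w_{il}=0$, or
- a word with $q_{vl}>0$ and $q_{vj}=0$.

A model has *distinguishing zeros* (DZ) if every ordered pair has a witness.

The first half of the SS condition on a family of vectors requires that $\|b\|\le b^T\mathbf 1$ whenever $b^Tx\ge0$ for all $x$ in the family. Pure documents give this for the $w_i$, and anchor words give it for the $q_v$.

**Proposition 1.** *Let $C$ have rank $k$.*

*(i) If DZ fails, there are models with the same product $CW$ and exactly the same zeros whose topic simplex has smaller volume, and others for which it has larger volume.*

*(ii) If the $w_i$ or the $q_v$ satisfy the first half of the SS condition, then DZ holds.*

By (i), every full-rank model that is identifiable under volume minimization satisfies DZ. The converse is false.

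**Remark 2.1 (A background topic).** Let $k\ge3$, and let topic 1 occur in every document and use every word. Suppose each other topic is absent from some document and has a word that it shares only with topic 1. Then DZ holds. No document is a witness for $(2,1)$ and no word is a witness for $(1,2)$, so neither factor is SS. The transformation (8) below shrinks the simplex for $(j,l)=(2,1)$ and small $t<0$, and enlarges it for $(j,l)=(1,2)$ and small $t>0$. The true simplex thus has neither minimum nor maximum volume.

### 2.2 A Necessary and Sufficient Condition

A *pattern* is a pair $(\mathcal F,\mathcal G)$ of families of nonempty subsets of $\{1,\dots,k\}$, each covering $\{1,\dots,k\}$. The families list the possible supports of documents and of words. DZ is a property of the pattern.

A *law with this pattern* draws independent i.i.d. samples $y_1,\dots,y_d$ and $x_1,\dots,x_V$ in $\mathbb R^k_+$. The support of $y_i$ takes exactly the values in $\mathcal F$ with positive probability. Given the support $F$, the nonzero coordinates have a bounded density with compact support in $(0,\infty)^F$. The same holds for $x_v$ and $\mathcal G$. With $\Lambda=\mathrm{diag}(V^{-1}\sum_vx_v)$, which is invertible with probability tending to one, set
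$$q_v^0=\Lambda^{-1}x_v,\qquad w_i^0=\Lambda y_i/\|\Lambda y_i\|_1 .$$
Equivalently, $U^0_{vi}=x_v^Ty_i/\sum_{v'}x_{v'}^Ty_i$.

**Definition 2 (Identifiability).** A pattern is *identifiable* if some estimator $\hat C$, which may depend on the pattern, satisfies $\mathcal D(\hat C,C^0)\to0$ in probability under every law with that pattern, as $n=d=V\to\infty$.

**Theorem 2.** *A pattern is identifiable if and only if it satisfies DZ.*

We prove sufficiency by showing that LDA itself is consistent.

## 3 Implicit Sparsity Maximization

From now on $\theta^0$ is a fixed parameter. Let $X$ be the matrix of word counts, $\Pi$ the LDA prior, and $\Pi(\cdot\mid X)$ the posterior.

For an invertible $B$ with $\mathbf 1^TB=\mathbf 1^T$, write $\theta^B=(C^0B^{-1},BW^0)$. This pair has product $U^0$, although it may have negative entries. Define
$$R(B)=(1-\alpha)\sum_{i,j}\log\big[(Bw_i^0)_j\big]+(1-\beta)\sum_{v,j}\log\big[(B^{-T}q_v^0)_j\big].$$
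For $\alpha,\beta<1$ this is a log-sum sparsity penalty (Candès et al., 2008).

*Why this penalty?* A weight known to lie within $\epsilon$ of $x\geq 0$ has prior mass of order $\epsilon[x]^{\alpha-1}$. Multiplying over coordinates suggests that $\theta^B$ receives posterior mass proportional to $e^{-R(B)}$. This ignores the zeros of $U^0$, which determine some coordinates to accuracy $\epsilon^2$. The proof shows that every competing factorization has at least as many such coordinates as the truth.

To describe them, let $N_i=\{v:U^0_{vi}=0\}$, and let $H_i$ be the union of the supports of the $q_v^0$ with $v\in N_i$. Likewise, let $N'_v=\{i:U^0_{vi}=0\}$, and let $H'_v$ be the union of the supports of the $w_i^0$ with $i\in N'_v$.

**Assumptions.** For a constant $K\ge1$:

- **(A1)** For every $b\in\mathbb R^k$,
$$\frac1V\sum_v|b^Tq_v^0|\ge\frac{\|b\|}K,\qquad \frac1d\sum_i|b^Tw_i^0|\ge\frac{\|b\|}K .$$
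If $b$ is supported on $H_i$, the first inequality holds with the sum restricted to $N_i$. If $b$ is supported on $H'_v$, the second holds with the sum restricted to $N'_v$.
- **(A2)** We have $\log n\le KD$ and
$$\frac1{dV}\sum_{(v,i):\,U^0_{vi}>0}\frac{1+\|q_v^0\|^2}{q_v^{0T}w_i^0}\le K .$$

Assumption (A1) is a conditioning requirement, and its second part is vacuous when $U^0>0$. Assumption (A2) permits exact zeros and very frequent words. It excludes having many word probabilities that are positive but far below $1/V$.

Constants below depend only on $(k,\alpha,\beta,K,u)$, where $u\ge1$ is arbitrary.

**Theorem 3.** *Let $\alpha,\beta>0$ and assume (A1)–(A2). There are positive constants $\epsilon_0,c_1,\kappa_1,M$ with the following property. Put*
$$\mathcal B=\{B:\ \mathbf 1^TB=\mathbf 1^T,\ \|B\|\le\kappa_1,\ \|B^{-1}\|\le\kappa_1\}.$$
*If $\epsilon\le\epsilon_0$, then with probability at least $1-3e^{-D}$ the posterior gives mass at least $1-e^{-uD}$ to the set of $\theta$ such that*
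$$\min_{B\in\mathcal B}\Big\{c_1\,nd\,\ell(\theta,\theta^B)^2+R(B)\Big\}\le R(I)+MD. \tag{1}$$

The remainder in (1) is of order $D$, with no factor $\log(1/\epsilon)$. This precision is needed because the penalty itself is only of order $D\log(1/\epsilon)$.

## 4 Finite-Sample Error Analysis

### 4.1 A Quantitative DZ Condition

We require the nonzero values to be in general position and the witnesses to be numerous. The zeros of the witnesses may be approximate, up to a level $\eta\ge0$.

**Assumptions.**

- **(A3)** For every unit vector $b$,
$$\sum_i\log\frac{[\,|b|^Tw_i^0\,]}{[\,b^Tw_i^0\,]}\le KD,\qquad \sum_v\log\frac{[\,|b|^Tq_v^0\,]}{[\,b^Tq_v^0\,]}\le KD .$$
- **(A4)** For every ordered pair $j\ne l$,
$$\#\{i:w^0_{ij}\ge1/K,\ w^0_{il}\le\eta\}+\#\{v:q^0_{vl}\ge1/K,\ q^0_{vj}\le\eta\}\ge D/K .$$

Assumption (A3) rules out systematic cancellation in $b^Tw_i^0$ or $b^Tq^0_v$, which could make a wrong factorization sparser than the true one. It holds with high probability under every law of Section 2.2.

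### 4.2 Error Analysis and Consistency

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ and assume (A1)–(A4). There is a constant $M'$ such that, with probability at least $1-3e^{-D}$,*
$$\Pi\left(\mathcal D(\theta,\theta^0)>M'\Big(\sqrt{\frac1n+\frac V{nd}}+\eta\Big)\ \middle|\ X\right)\le e^{-uD}.$$

The documents may be much shorter than $V$, or even than $\log V$.

**Corollary 4.1 (Consistency on all identifiable patterns).** *Let $\alpha,\beta\in(0,1)$, $d\asymp V\to\infty$ and $\log n=O(d)$. Under every law whose pattern satisfies DZ, there is a constant $M'$ such that*
$$\Pi\big(\mathcal D(\theta,\theta^0)>M'/\sqrt n\ \big|\ X\big)\to0\quad\text{in probability}.$$

The theorem also covers the estimator of Chen et al. (2023), once its uniform integrating measure is replaced by a sparse one.

**Corollary 4.2 (Maximum integrated likelihood).** *Let $\alpha\in(0,1)$, and let $\hat C$ maximize the likelihood integrated over independent $\mathrm{Dir}_k(\alpha)$ weights. Assume (A1)–(A4) and $V\log n\le KD$. Then, for a constant $M'$, we have $\mathcal D(\hat C,C^0)\le M'(\epsilon+\eta)$ with probability at least $1-3e^{-D}$.*

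### 4.3 Optimality

The rate cannot be improved, even by an estimator that knows every zero.

**Proposition 5.** *Let $\theta^0$ satisfy (A1)–(A4) with $\eta=0$. Suppose at least $\max(2,V/K)$ words have $q^0_{v1}\ge1/K$, and at least $d/K$ documents have two weights of at least $1/K$. Let $\Theta$ consist of the models that have the same zeros as $\theta^0$ and satisfy (A1)–(A4) with $\eta=0$ and a sufficiently large constant $K'$. For small $\epsilon$ and a constant $c>0$,*
$$\inf_{\hat C}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal D(\hat C,C)\ge c\sqrt{\frac V{nd}},\qquad \inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal D(\hat\theta,\theta)\ge c\,\epsilon .$$

The range of Dirichlet parameters is also sharp.

**Proposition 6.** *Let $k=3$, and suppose $\alpha\ge1$ or $\beta\ge1$. There are $\tau>0$ and a sequence of models satisfying (A1)–(A4), with $K$ fixed, $\eta=0$ and $\epsilon\to0$, along which $\Pi(\mathcal D(C,C^0)\le\tau\mid X)\to0$ in probability.*

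### 4.4 Comparison with Existing Theoretical Results

When $d=O(V)$ and $\eta=0$, Theorem 4 gives the topic error $\sqrt{V/(nd)}$. This is the rate that Bing et al. (2020) and Ke and Wang (2024) attain up to logarithms using anchor words. Here it is attained by the ordinary LDA posterior, without anchor words or sufficient scattering. Their algorithms have the advantage of guaranteed running time.

For fixed $V$, Chen et al. (2023) state the bound $\sqrt{\log(n\vee d)/n}$ for positive topics under a perturbed SS condition. Corollary 4.2 gives $n^{-1/2}$ under a weaker requirement on the pattern. The full sets of assumptions are not nested, since they ask for only finitely many scattered documents, whereas we need general position and a fixed share of witnesses.

The rates for correctly specified weights in Section 1.1.1 can be faster when $d\gg V$. In that regime we claim optimality only for the joint loss.

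## 5 Discussion

Sparse Dirichlet priors act as an identification rule. When $d\asymp V$, this rule recovers the topics on every identifiable pattern, whatever the densities of the nonzero values.

The results have three main limitations. The constants are not optimized and may be exponentially large in $K$ and $k$. Assumption (A2) leaves out models in which approximate zeros of both factors produce many tiny word probabilities. Finally, the theorems concern the exact posterior and do not bound the mixing time of a sampler.

# Supplementary Material

The letters $c$ and $\kappa$ denote small and large positive constants that may change from line to line.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 3

Let $L(\theta)$ be the likelihood ratio of $\theta$ to $\theta^0$. For a $V\times d$ matrix $E$, put
$$\|E\|_\square=d^{-1}\max\{x^TEy:\ x\in[-1,1]^V,\ y\in[-1,1]^d\}.$$
The maximum is attained at sign vectors. With $U=CW$, define
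$$\delta(\theta)=\|U-U^0\|_\square,\qquad \zeta(\theta)=\sum_{(v,i):\,U^0_{vi}=0}U_{vi}.$$
We use two lemmas, proved in Section B.

**Lemma A.1.** *There are constants $\delta_0$ and $\kappa_1$ such that every $\theta$ with $\delta(\theta)\le\delta_0$ satisfies $\ell(\theta,\theta^B)\le\kappa\delta(\theta)$ for some $B\in\mathcal B$.*

**Lemma A.2.** *There is a constant $c_2>0$ with the following property. For each $B\in\mathcal B$ there is a set $J(B)$ of coordinates, exactly $|H_i|$ from each $w_i$ and $|H'_v|$ from each $q_v$, such that*
$$\ell(\theta,\theta^B)\le c_2\quad\Longrightarrow\quad n\zeta(\theta)\ge c_2\epsilon^{-2}\sum_{p\in J(B)}\theta_p .$$

We also use the Gamma representation of the prior. Draw $\theta\sim\Pi$ and, independently, $s_i\sim\mathrm{Gamma}(k\alpha,1)$ and $t_j\sim\mathrm{Gamma}(V\beta,V\beta)$, in the shape–rate convention. Let $\tilde\theta$ have coordinates $s_iw_{ij}$ and $t_jq_{vj}$. These are independent Gamma variables. The density of $\tilde\theta_p$ lies between $cx^{a_p-1}e^{-\kappa x}$ and $\kappa x^{a_p-1}$, where $a_p=\alpha$ for weights and $a_p=\beta$ for words.

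In this notation $e^{-R(B)}=\prod_p[\theta^B_p]^{a_p-1}$. Since $|\log[x]|\le\log(1/\epsilon)+|x|$ and $\|\theta^B\|_1\le\kappa D$, for small $\epsilon$ we have
$$|R(B)|\le\kappa D\log(1/\epsilon),\qquad B\in\mathcal B. \tag{2}$$
Finally, set
$$Z=\epsilon^{\,kD-d+\alpha\sum_i|H_i|+\beta\sum_v|H'_v|}.$$

*Step 1: A lower bound on the marginal likelihood.*

Let $\epsilon_p=\epsilon^2$ for the coordinates $w_{ij}$ with $j\in H_i$ and $q_{vj}$ with $j\in H'_v$. All of these vanish in $\theta^0$. Let $\epsilon_p=\epsilon$ for the other coordinates. Consider the box
$$\theta_p^0\le\tilde\theta_p\le\theta_p^0+\epsilon_p\quad\text{for all }p .$$
For $y\ge0$ we have $\int_y^{y+\epsilon}x^{a-1}dx\ge c\epsilon[y]^{a-1}$, and $\int_0^{\epsilon^2}x^{a-1}dx=a^{-1}\epsilon^{a+1}[0]^{a-1}$. As $\|\theta^0\|_1\le kD$, the box has probability at least $e^{-\kappa D}\epsilon^dZe^{-R(I)}$.

On the box, $s_i\in[1,1+k\epsilon]$ and $t_j\in[1,1+\epsilon]$. Let $\mathcal K$ be the set of $\theta$ obtained by normalizing points of the box. By independence, the probability of the box is at most $\Pi(\mathcal K)(\kappa\epsilon)^d$. Hence
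$$\Pi(\mathcal K)\ge e^{-\kappa D}Ze^{-R(I)} .$$

Write $\lambda_{vi}=q_v^Tw_i$. For $\theta\in\mathcal K$ and small $\epsilon$,
$$\lambda_{vi}\ge\lambda^0_{vi}/4,\qquad |\lambda_{vi}-\lambda^0_{vi}|\le\kappa\epsilon(1+\|q_v^0\|).$$
Suppose $\lambda^0_{vi}=0$ and fix $j$. If $q^0_{vj}>0$, then $j\in H_i$ and $w_{ij}\le\epsilon^2$. If $w^0_{ij}>0$, then $j\in H'_v$ and $q_{vj}\le\epsilon^2$. Otherwise both coordinates are at most $\epsilon$. Thus $\lambda_{vi}\le\kappa\epsilon^2(1+\|q_v^0\|)$ on these cells.

Using (A2) and $V^{-1}\sum_v\|q_v^0\|\le k$, and reading $0/0$ as $0$, we obtain
$$\mathbb E_0L(\theta)^{-1}=\prod_i\Big(1+\frac1V\sum_v\frac{(\lambda_{vi}-\lambda^0_{vi})^2}{\lambda_{vi}}\Big)^n\le e^{\kappa nd\epsilon^2}=e^{\kappa D}.$$
By Jensen's inequality, the reciprocal of the prior average of $L$ over $\mathcal K$ also has mean at most $e^{\kappa D}$. Markov's inequality now gives, with probability at least $1-e^{-D}$,
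$$\int L\,d\Pi\ge e^{-\kappa D}Ze^{-R(I)}. \tag{3}$$

*Step 2: One test against all alternatives.*

Let $\mathcal T=\{\|X/n-U^0\|_\square\le2\epsilon\}$. For sign vectors $x$ and $y$, the quantity $x^TXy/(nd)$ is an average of $nd$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give
$$\mathbb P_0(\mathcal T^c)\le2^De^{-2D}\le e^{-D}.$$
Under $\theta$, apply the same inequality to the sign vectors that attain $\delta=\delta(\theta)$:
$$\mathbb P_\theta(\mathcal T)\le e^{-nd(\delta-2\epsilon)_+^2/2}\le e^{2D-nd\delta^2/4}.$$
Under $\theta$, the probability that $X$ vanishes wherever $U^0$ does is at most $e^{-n\zeta(\theta)}$. The quantity $\mathbb E_0[\mathbf 1_{\mathcal T}L(\theta)]$ is the $\mathbb P_\theta$-probability of the intersection of these two events. The geometric mean of the two bounds gives
$$\mathbb E_0[\mathbf 1_{\mathcal T}L(\theta)]\le\exp\{D-nd\,\delta(\theta)^2/8-n\zeta(\theta)/2\}. \tag{4}$$

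*Step 3: Prior mass near $\theta^B$.*

For $B\in\mathcal B$, let
$$g_B(\theta)=\exp\Big\{-\frac{\|\theta-\theta^B\|_1}{\epsilon}-\frac{c_2}{2\epsilon^2}\sum_{p\in J(B)}\theta_p\Big\}.$$
We claim that
$$\int g_B\,d\Pi\le e^{\kappa D}Ze^{-R(B)}. \tag{5}$$

Let $\Omega$ be the event that all $s_i$ and $t_j$ lie in $[1,1+\epsilon]$. It is independent of $\theta$. The density of $t_j$ is at least $e^{-\kappa V}$ on $[1,2]$, and $\log(1/\epsilon)\le KD$ by (A2). Hence $\mathbb P(\Omega)\ge e^{-\kappa D}\epsilon^d$.

On $\Omega$ we have $\|\tilde\theta-\theta\|_1\le kD\epsilon$ and $\tilde\theta\le2\theta$. Therefore
$$\int g_B\,d\Pi=\frac{\mathbb E[g_B(\theta)\mathbf 1_\Omega]}{\mathbb P(\Omega)}\le e^{\kappa D}\epsilon^{-d}\prod_p\int_0^\infty\exp\Big\{-\frac{|x-\theta_p^B|}\epsilon-\frac{c_2x}{4\epsilon^2}\mathbf 1_{p\in J(B)}\Big\}x^{a_p-1}dx .$$

Write $y=\theta^B_p$ and $a=a_p$. If $p\notin J(B)$, splitting the integral at $[y]/2$ and $2[y]$ bounds it by $\kappa\epsilon[y]^{a-1}$. If $p\in J(B)$ and $\epsilon\le c_2/8$, the inequality $|x-y|\ge|y|-x$ bounds it by
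$$\kappa\epsilon^{2a}e^{-|y|/\epsilon}\le\kappa\epsilon^{a+1}[y]^{a-1}.$$
Multiplying these bounds and using the counts in Lemma A.2 proves (5).

*Step 4: Conclusion.*

Take an $\epsilon$-net of $\mathcal B$ of size at most $(\kappa/\epsilon)^{k^2}\le e^{\kappa D}$. The map $B\mapsto\theta^B$ is Lipschitz on $\mathcal B$ for $\ell$. By Lemma A.1, each $\theta$ with $\delta=\delta(\theta)\le\delta_0$ can be assigned to a net point $B$ with
$$\ell(\theta,\theta^B)\le\kappa_2(\delta+\epsilon)$$
for a constant $\kappa_2$. Decrease $\delta_0$ and $\epsilon_0$ so that Lemma A.2 applies. Since $\|\theta-\theta^B\|_1\le D\,\ell(\theta,\theta^B)$ and $nd=D/\epsilon^2$,
$$nd\,\delta^2/16\ge\kappa_2D(\delta/\epsilon+1)-\kappa D\ge\|\theta-\theta^B\|_1/\epsilon-\kappa D. \tag{6}$$

Set $c_1=1/(32\kappa_2^2)$, so that $c_1nd\,\ell(\theta,\theta^B)^2\le nd\,\delta^2/16+D$. Let $\mathcal A$ be the set where (1) fails. If $\theta\in\mathcal A$ is assigned to $B$, then
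$$nd\,\delta^2/16\ge R(I)-R(B)+(M-1)D. \tag{7}$$
For such $\theta$, inserting (6), (7) and Lemma A.2 into (4) gives
$$\mathbb E_0[\mathbf 1_{\mathcal T}L(\theta)]\le e^{(\kappa-M)D+R(B)-R(I)}g_B(\theta).$$

Integrate using (5), sum over the net, and apply (4) directly where $\delta>\delta_0$. This yields
$$\mathbb E_0\Big[\mathbf 1_{\mathcal T}\int_{\mathcal A}L\,d\Pi\Big]\le e^{(\kappa-M)D}Ze^{-R(I)}+e^{D-D\delta_0^2/(8\epsilon^2)} .$$
By (2), $Ze^{-R(I)}\ge\epsilon^{\kappa D}$. For any fixed $M$, the second term is therefore at most the first once $\epsilon_0$ is small.

Markov's inequality and (3) show that $\Pi(\mathcal A\mid X)\le e^{(\kappa-M)D}$ with probability at least $1-3e^{-D}$, where $\kappa$ does not depend on $M$. Take $M=\kappa+u$. ∎

### A.2 Proof of Theorem 4

For a $k\times k$ matrix $A$ and $x\in\mathbb R^k_+$, define
$$\Gamma(A,x)=\prod_{p=1}^k\frac{[(|A|x)_p]}{[x_p]} .$$
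The next lemma, proved in Section B, shows that both kinds of witness control the same entry of $B$. It assumes nothing about the diagonal of $B^{-1}$.

**Lemma A.3.** *Let $B\in\mathcal B$ satisfy $\min_p|B_{pp}|\ge c$. For all $x\in\mathbb R^k_+$, both $\Gamma(B,x)$ and $\Gamma(B^{-T},x)$ are bounded below by a positive constant. Moreover, for $j\ne l$,*
$$\Gamma(B,x)\ge c\,\frac{|B_{lj}|\,x_j}{[x_l]},\qquad \Gamma(B^{-T},x)^{k-1}\ge c\,\frac{|B_{lj}|\,x_l}{[x_j]} .$$

Since $\ell\le2k+2$ on the parameter space, we may assume $\epsilon\le\epsilon_0$. Let $\theta$ satisfy (1), with the minimum attained at $B$.

The entries of $B$ are bounded and $|\det B|\ge c$. Hence some term of the determinant expansion has all its factors bounded away from zero. Relabeling the topics of $\theta$ permutes the rows of $B$ and preserves $R(B)$. We may thus assume $\min_p|B_{pp}|\ge c$.

The rows of $B$ and $B^{-T}$ have norms in $[c,\kappa]$. Rescaling a row to unit length changes each truncated logarithm by at most a constant. Applying (A3) to each row and using $\alpha,\beta<1$, we get
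$$R(B)-R(I)\ge(1-\alpha)\sum_i\log\Gamma(B,w_i^0)+(1-\beta)\sum_v\log\Gamma(B^{-T},q_v^0)-\kappa D .$$

Let $t=|B_{lj}|$ be the largest absolute off-diagonal entry. By Lemma A.3, every logarithm on the right is at least $-\kappa$. For each document or word counted in (A4) for the pair $(j,l)$, it is at least
$$\frac1{k-1}\log^+\frac t{\epsilon+\eta}-\kappa .$$
There are at least $D/K$ of these, so
$$R(B)-R(I)\ge cD\log^+\frac t{\epsilon+\eta}-\kappa D .$$

Substituting into (1) and dividing by $D$ gives
$$c_1\frac{\ell(\theta,\theta^B)^2}{\epsilon^2}+c\log^+\frac t{\epsilon+\eta}\le\kappa .$$
Thus $\ell(\theta,\theta^B)\le\kappa\epsilon$ and $t\le\kappa(\epsilon+\eta)$. The columns of $B$ sum to one, so $\|B-I\|\le\kappa t$ and hence $\ell(\theta^B,\theta^0)\le\kappa t$. The triangle inequality completes the proof. ∎

### A.3 Proofs of Corollary 4.1 and Theorem 2

*Corollary 4.1.* We verify (A1)–(A4), with $\eta=0$ and some fixed $K$, with probability tending to one.

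The matrix $\Lambda$ converges to a positive diagonal matrix. The nonzero coordinates of $\theta^0$ therefore lie in a fixed compact subset of $(0,\infty)$, which gives (A2). Each support in the pattern occurs with positive limiting frequency, so DZ and $d\asymp V$ give (A4).

For $G\in\mathcal G$, the map $b\mapsto\mathbb E\big(|b^Tx_1|\,\mathbf 1\{\mathrm{supp}\,x_1=G\}\big)$ is a norm on $\mathbb R^G$. Its empirical version converges uniformly on the unit sphere. The same holds for documents. Each $N_i$ and $N'_v$ is a union of support classes, and both families cover all topics. This gives (A1).

For (A3), let $\rho_v=|b|^Tx_v/|b^Tx_v|$, with $0/0=1$. Given the support $G$, with $b_G\ne0$, the bounded density yields
$$\mathbb P\big(|b^Tx_v|\le s\|b_G\|\ \big|\ G\big)\le\kappa s .$$
Hence $\mathbb E\rho_v^{1/2}\le\kappa$ uniformly in $b$. By independence and Markov's inequality,
$$\mathbb P\Big(\sum_v\log\rho_v>\kappa V+2z\Big)\le e^{-z}.$$
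The truncated ratio $[\,|b|^Tx_v]/[b^Tx_v]$ is at most $\rho_v$.

Take $z$ to be a large multiple of $D$ and use a union bound over an $\epsilon$-net of the sphere, which has at most $e^{\kappa D}$ points. Moving $b$ by $\epsilon$ changes each truncated logarithm by at most a constant. So (A3) holds for the $x_v$, and likewise for the $y_i$. Passing to $q_v^0$ and $w_i^0$ replaces $b$ by $\Lambda^{\mp1}b$ and rescales by bounded factors, which again costs a constant per term. Theorem 4 now applies. ∎

*Theorem 2.* If DZ holds, a posterior draw of $C$ is consistent by Corollary 4.1.

Suppose that $(j,l)$ has no witness. Replace $y_{il}$ by $y_{il}+ty_{ij}$ and $x_{vj}$ by $x_{vj}-tx_{vl}$. These maps preserve every $x_v^Ty_i$, and hence the corpus. They act invertibly on each coordinate subspace in the pattern. For small $t>0$, the image is therefore another law with the same pattern.

Its $j$th topic is $(1+s)C_j^0-sC_l^0$, where $C^0_j$ denotes column $j$ of $C^0$ and $s=t\Lambda_{ll}/(\Lambda_{jj}-t\Lambda_{ll})$ has a positive limit. By (A1), whose verification did not use DZ, this topic is at $\ell_1$ distance at least $s/K$ from every column of $C^0$. No estimator is consistent under both laws. ∎

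### A.4 Proof of Corollary 4.2

Let $F(C)$ be the integrated likelihood, and take $\beta=1/2$. Let $\mathcal C$ be the set of matrices $(1-\epsilon^2)\hat C+\epsilon^2C'$, where $C'$ ranges over all topic matrices. We may assume that $\epsilon$ is small. On $\mathcal C$,
$$F(C)\ge(1-\epsilon^2)^{nd}F(\hat C)\ge e^{-2D}\int F\,d\Pi .$$

Under uniformly distributed topics, $\mathcal C$ has probability $\epsilon^{2k(V-1)}\ge n^{-kV}$. By the AM–GM inequality and Stirling's formula, the $\mathrm{Dir}_V(1/2)$ density is at least $e^{-\kappa V}$ times the uniform density. Since $V\log n\le KD$, it follows that $\Pi(C\in\mathcal C\mid X)\ge e^{-\kappa_3D}$, with $\kappa_3$ independent of $u$.

Apply Theorem 4 with $u>\kappa_3$. Some $C\in\mathcal C$ must then satisfy $\mathcal D(C,C^0)\le M'(\epsilon+\eta)$, and $\|C-\hat C\|_1\le2k\epsilon^2$. ∎

## B Proofs of Technical Lemmas and Propositions

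### B.1 Proof of Lemma A.1

Write $\delta=\delta(\theta)$. By (A1), $W^0W^{0T}\succeq dK^{-2}I$. The entries of $Y=W^{0T}(W^0W^{0T})^{-1}$ are therefore at most $\kappa/d$ in absolute value. As in Chen et al. (2023), take $B=WY$. Then
$$\|B\|\le\kappa,\qquad \mathbf 1^TB=\mathbf 1^TW^0Y=\mathbf 1^T,\qquad \|CB-C^0\|_1=\|(U-U^0)Y\|_1\le\kappa\delta .$$
Since $C$ is column-stochastic, every $b$ satisfies
$$\|b\|/K\le\|C^0b\|_1\le\|Bb\|_1+\kappa\delta\|b\| .$$
For small $\delta_0$ this gives $\|B^{-1}\|\le\kappa$, and then $\|C-C^0B^{-1}\|_1\le\kappa\delta$.

Let $\Phi$ be the $k\times V$ matrix with columns $q_v^0/\|q_v^0\|_1$, taken to be zero when $q^0_v=0$. By the Cauchy–Schwarz inequality and (A1),
$$b^T\Phi C^0b=\frac1V\sum_{v:\,q_v^0\neq0}\frac{(b^Tq_v^0)^2}{\|q_v^0\|_1}\ge\frac{\|b\|^2}{kK^2}.$$
So $Y'=(\Phi C^0)^{-1}\Phi$ is a left inverse of $C^0$ with bounded entries. Now
$$B^{-1}W-W^0=Y'(U-U^0)+Y'(C^0B^{-1}-C)W,$$
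and each term on the right has $\ell_1$ norm at most $\kappa d\delta$. Multiplying by $B$ gives $\|W-BW^0\|_1\le\kappa d\delta$. ∎

### B.2 Proof of Lemma A.2

Fix $i$, and let $A$ consist of the columns of $B^{-T}$ indexed by $H_i$. Then $\|Ab\|\ge\|b\|/\kappa_1$ for all $b$. At least $|H_i|$ rows of $A$ have norm at least $1/(2\sqrt k\kappa_1)$. Otherwise, a unit vector orthogonal to those rows would satisfy $\|Ab\|\le1/(2\kappa_1)$. Let $J_i$ index exactly $|H_i|$ such rows.

For $v\in N_i$, the vector $q_v^0$ is supported on $H_i$. So for $j\in J_i$ and small $c_2$, (A1) gives
$$\sum_{v\in N_i}C_{vj}\ge\frac1V\sum_{v\in N_i}|(B^{-T}q_v^0)_j|-\|C-C^0B^{-1}\|_1\ge c .$$
Consequently $\zeta(\theta)\ge c\sum_i\sum_{j\in J_i}w_{ij}$.

The same argument, applied to the columns of $B$ indexed by $H'_v$, gives sets $J'_v$ of size $|H'_v|$ with $\sum_{i\in N'_v}w_{ij}\ge cd$ for $j\in J'_v$. Hence
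$$\zeta(\theta)\ge c\,\frac dV\sum_v\sum_{j\in J'_v}q_{vj}.$$
Both $n$ and $nd/V$ are at least $\epsilon^{-2}$. Averaging the two bounds proves the lemma. ∎

### B.3 Proof of Lemma A.3

Every factor of $\Gamma(B,x)$ is at least $c$, because $(|B|x)_p\ge cx_p$. The factor with $p=l$ is also at least $|B_{lj}|x_j/[x_l]$. This proves both claims about $\Gamma(B,x)$.

Put $A=B^{-T}$, $\hat x_p=[x_p]$, $y=|A|\hat x$ and $g=\prod_p(y_p/\hat x_p)$. Since $y_p\le(|A|x)_p+\kappa\epsilon$, we have $\Gamma(A,x)\ge cg$.

The rows of $N=\mathrm{diag}(y)^{-1}A\,\mathrm{diag}(\hat x)$ have $\ell_1$ norm one. By Hadamard's inequality, every minor of $N$ is at most one in absolute value. As $|\det N|=|\det A|/g$, we obtain $g\ge c$. Cramer's rule gives
$$\frac{|B_{rp}|\,y_r}{\hat x_p}=|(N^{-1})_{pr}|\le\frac1{|\det N|}\le\kappa g\qquad\text{for all }p,r .$$
Taking $r=p$ shows that $y_p/\hat x_p\le\kappa g$ for every $p$. These $k$ ratios have product $g$, so $y_l/\hat x_l\ge cg^{2-k}$. Taking $(p,r)=(j,l)$ then yields $|B_{lj}|\,\hat x_l/\hat x_j\le\kappa g^{k-1}$. ∎

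### B.4 Proof of Proposition 1

(i) Suppose $(j,l)$ has no witness. With $B=I+t(e_l-e_j)e_j^T$, the map $(C,W)\mapsto(CB^{-1},BW)$ is
$$C_j\mapsto\frac{C_j-tC_l}{1-t},\qquad w_{ij}\mapsto(1-t)w_{ij},\qquad w_{il}\mapsto w_{il}+tw_{ij}. \tag{8}$$
For small $t$ of either sign it preserves the column sums, the zeros and nonnegativity. It multiplies the volume by $1/(1-t)$.

(ii) Suppose no document is a witness for $(j,l)$. For small $t>0$, the vector $b=e_l-te_j$ satisfies $b^Tw_i\ge0$ for all $i$, while $\|b\|>1>b^T\mathbf 1$. So the $w_i$ violate the first half of SS. If no word is a witness, use $b=e_j-te_l$ for the $q_v$. ∎

### B.5 Proof of Proposition 5

We use Assouad's lemma in the following form. If laws indexed by $\{\pm1\}^r$ have Kullback–Leibler divergence at most $1/2$ between neighbors, then every estimator of the index has worst-case expected Hamming error at least $r/4$. Let $a>0$ be a small constant.

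*Topics.* Form $r\asymp V$ disjoint pairs among the specified words. In each pair, change the two values $q_{v1}$ by $\pm a\sqrt{V/(nd)}$ in opposite directions. Since $\lambda_{vi}\ge q_{v1}w_{i1}$, bounding the divergence of each word by its $\chi^2$ divergence gives at most $\kappa a^2$ between neighbors.

*Weights.* In each specified document, move mass $\pm a/\sqrt n$ between the two specified topics $j$ and $l$. The divergence between neighbors is at most
$$\kappa a^2\sum_v\frac{(C^0_{vj}-C^0_{vl})^2}{C^0_{vj}+C^0_{vl}}\le\kappa a^2 .$$

Both constructions alter only coordinates of size at least $1/K$, and by at most $a\epsilon$. They preserve the zeros, and they preserve (A1)–(A4) with a larger constant.

By (A1), the columns of $C^0$ are at $\ell_1$ distance at least $1/K$ from each other. Relabeling an estimator so that its topics are closest to $C^0$ therefore makes its unpermuted loss at most $\kappa\mathcal D$ on these families. Assouad's lemma gives the lower bounds $c\sqrt{V/(nd)}$ and $c/\sqrt n$. Their maximum is at least $c\epsilon$. ∎

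### B.6 Proof of Proposition 6

Let $P$ be the $3\times3$ matrix with all entries $1/3$, and put
$$S=P+\tfrac12(I-P),\qquad G=P-\tfrac43(I-P).$$
Then $\det G=16/9$, and both $S$ and $SG^{-1}=G^{-1}S=P-\frac38(I-P)$ have positive entries.

Let $z_1,\dots,z_{3r}$ consist of $r$ equally spaced points, including the endpoints, on each of the three segments $\{se_j+(1-s)e_l:0.45\le s\le0.55\}$. The coordinates of $Gz_i=\frac79\mathbf 1-\frac43z_i$ are at least $0.04$.

- If $\alpha\ge1$, take $C^0=S$, $w_i^0=z_i$ and $\Psi(C,W)=(CG^{-1},GW)$.
- If $\beta\ge1$, take $W^0=S$, $q_v^0=3z_v$ and $\Psi(C,W)=(CG,G^{-1}W)$.

Let $n=D^5$ and $r\to\infty$. Assumptions (A1), (A2) and (A4) are immediate. For (A3), $b^Tz$ is affine along each segment. The grid point nearest its zero contributes at most $\kappa\log(1/\epsilon)$, and the others contribute at most $\kappa r+2\sum_{m\le r}\log(r/m)\le\kappa r$. The three vectors of the other factor contribute $O(\log D)$.

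Let $\mathcal E$ be the set of parameters whose coordinates are all within $\tau_0$ of those of $\theta^0$. For small $\tau_0$, the map $\Psi$ sends $\mathcal E$ to parameters whose coordinates exceed a positive constant independent of $\tau_0$. It preserves the likelihood. Its Jacobian is $(16/9)^{d-V+1}$ in the first case and $(16/9)^{V-1-d}$ in the second, so it is at least $(16/9)^{3r-4}$.

On $\mathcal E$, each of the $3r$ vectors has a coordinate at most $\tau_0$, so $\Psi$ increases the product of its coordinates. The corresponding Dirichlet exponent is nonnegative, so this part of the prior density does not decrease. The remaining three vectors change the density by a bounded factor. Changing variables gives, for every $X$,
$$\Pi(\mathcal E\mid X)\le\kappa(9/16)^{3r}\,\Pi(\Psi\mathcal E\mid X)\le\kappa(9/16)^{3r}.$$

By Theorem 3 and (2), the posterior concentrates on those $\theta$ for which some $B\in\mathcal B$ satisfies
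$$\|\theta-\theta^B\|_1\le\kappa D\epsilon\sqrt{\log(1/\epsilon)}\to0 .$$
If also $\mathcal D(C,C^0)\le\tau$, then (A1) places $B$ within $\kappa\tau+o(1)$ of a permutation matrix. For small $\tau$, such a $\theta$ lies in one of the six relabeled copies of $\mathcal E$. Their total posterior mass tends to zero. ∎
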